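\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\T}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\qv}{q^{\mathrm v}}

\title{Sharp Gain Limits and Almost Global Convergence of Hybrid Inertial Navigation Observers With Bounded or I.I.D.\ Sampling Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the four hybrid observers of Wang and Tayebi for attitude, position and velocity, driven by noise-free inertial data and intermittent measurements of a fixed set of non-collinear landmarks. For sampling intervals in $[T_m,T_M]$, we give necessary and sufficient gain conditions for exponential stability and find the exact domain of attraction, which has full measure. We then drop both bounds and let the intervals be independent and identically distributed with finite mean. From almost every initial condition, the attitude error converges exponentially with probability one for every gain below an explicit limit, and at the limit it does not. For Poisson sampling and many other laws, exponential convergence also fails at every larger gain. Below the limit, the translational errors of the variable-gain observers converge as well. Those of the fixed-gain observers converge exponentially if and only if a Lyapunov exponent is negative.
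\end{abstract}

\noindent\textit{Key words:} Inertial navigation, hybrid observers, intermittent measurements, random sampling, domain of attraction.

\section{Introduction}

A vehicle without satellite positioning can estimate its attitude, position and velocity by combining an inertial measurement unit with camera observations of known landmarks. The inertial data are practically continuous, while the camera data arrive at irregular instants and are sometimes lost. The invariant extended Kalman filter handles such data with a local stability guarantee \cite{BB17}. When the landmarks are measured continuously, global exponential stability is possible \cite{WT20b}.

For intermittent measurements, four hybrid observers with a continuous attitude estimate were introduced in \cite{WT20a}. They use fixed or variable gains, with known or unknown gravity. The main theorem of that paper and its three variants prove exponential stability under the following restrictions. The sampling intervals lie in $[T_m,T_M]$. The initial attitude error lies in a ball determined by the landmark geometry, and the initial correction term is small. The attitude gain is small enough. Finally, the fixed gains satisfy a matrix inequality whose feasibility is left to a numerical test.

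Later work enlarged the domain of attraction by designing other observers. With additional vector states, almost global stability was obtained for velocity-aided attitude estimation in \cite{WT21}. For attitude alone, \cite{WT22} obtains almost global stability, and global stability with a further switching variable. Both papers assume sampling intervals bounded from above and below. Other approaches reset the attitude estimate \cite{BT19}, reduce attitude estimation to a constant parameter \cite{YWM22}, or use a synchronous design with intermittent satellite data \cite{SGB26}. To our knowledge, neither the domain of attraction nor the admissible gains of the observers in \cite{WT20a} have been determined, and their convergence with unbounded intervals has not been studied.

Our analysis uses several known ideas. The Rodrigues vector linearizes the error of the continuous complementary filter \cite{BT16}. In quaternions, the attitude cost is a Rayleigh quotient \cite{Dav68}, so holding the correction between samples amounts to Riemannian gradient descent on a sphere; see \cite{AV22} for this algorithm. Theorem A.1 of \cite{PF26} proves geometric convergence of such a descent for constant steps up to the local stability limit, by following ratios of eigencomponents. Our Lemma \ref{lem:ratio}(a) is a version of that argument for geodesic steps of varying length. Random steps have been analyzed through logarithmic averages for quadratic and separable convex functions \cite{Kal17,AP24}. In the present problem the cost is not convex and the law of the steps is imposed by the sensor. One long interval can send a small attitude error arbitrarily close to a half-turn.

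In this paper we leave the observers of \cite{WT20a} unchanged and prove the following for noise-free measurements. Here $k_R$ is the attitude gain and $\lambda_3$ is a constant of the landmark geometry.
\begin{enumerate}
\item With intervals in $[T_m,T_M]$, exponential stability holds if and only if $k_RT_M\lambda_3<2$ and, for fixed gains, a joint spectral radius is less than one. The errors then converge unless the attitude error at the first sample is exactly a half-turn (Theorem \ref{thm:det}). For known gravity we also decide the feasibility of the matrix inequality in closed form (Proposition \ref{prop:lmi}).
\item With independent and identically distributed (i.i.d.) intervals of finite mean, the errors converge exponentially, with probability one and from almost every initial condition, whenever $k_R\lambda_3<c^*$ and, for fixed gains, a Lyapunov exponent is negative (Theorem \ref{thm:rand}). The constant $c^*$ marks the first loss of almost sure stability of the linearized attitude error, and it is sharp for every law. This is our main result.
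\end{enumerate}

Section \ref{sec:prelim} describes the model and the observers. Section \ref{sec:main} states the results, and Section \ref{sec:examples} evaluates the gain limits in examples. The proofs are in the appendices.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product and $\mathbb S^3$ for the unit sphere of $\mathbb R^4$. For $x\in\mathbb R^3$, the matrix $x^\times$ satisfies $x^\times y=x\times y$. For $X\in\mathbb R^{3\times3}$, the vector $\psi(X)$ is defined by $\psi(X)^\times=(X-X\T)/2$. For $R\in SO(3)$, let $|R|_I^2=\frac14\tr(I_3-R)$. Thus $|R|_I$ is the sine of half the rotation angle, and $|R|_I=1$ exactly for half-turns. We put $\sinc x=(\sin x)/x$, and give both $\sinc x$ and $x\cot x$ the value $1$ at $x=0$.

A function $z$ \emph{decays exponentially} if $\limsup_{t\to\infty}t^{-1}\log\|z(t)\|<0$. The same term is used for sequences.

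\subsection{Kinematics and Measurements}
The attitude $R\in SO(3)$, position $p$ and velocity $v$ satisfy
\begin{equation}
\dot R=R\omega^\times,\qquad \dot p=v,\qquad \dot v=g+Ra,
\end{equation}
where $g$ is the constant gravity vector. The angular velocity $\omega$ and the apparent acceleration $a$ are continuous and known. They need not be bounded. At instants $0\le t_1<t_2<\cdots$ one measures $y_i=R\T(p_i-p)$ for known landmarks $p_1,\dots,p_N$.

\begin{assum}\label{as:land}
The landmarks $p_1,\dots,p_N$ are not collinear.
\end{assum}

Fix weights $k_i>0$ with sum $1$, and set
\[
p_c=\sum_i k_ip_i,\qquad M=\sum_i k_i(p_i-p_c)(p_i-p_c)\T,\qquad \bar M=\tfrac12(\tr(M)I_3-M).
\]
By Assumption \ref{as:land}, $M$ has rank at least two, so $\bar M$ has eigenvalues $0<\lambda_1\le\lambda_2\le\lambda_3$. We put $\lambda_0=0$. The intervals $h_j=t_{j+1}-t_j$ follow one of two models, of which the first is that of \cite{WT20a}.

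\begin{assum}[Bounded intervals]\label{as:det}
For given $0<T_m\le T_M<\infty$, the schedule is any sequence with $t_1\le T_M$ and $h_j\in[T_m,T_M]$ for all $j$.
\end{assum}

\begin{assum}[Random intervals]\label{as:rand}
The instant $t_1$ is given, and the $h_j$ are i.i.d.\ positive random variables with finite mean $\bar h$.
\end{assum}

\subsection{Observers and Error Dynamics}
The observers of \cite{WT20a} can be written together as
\begin{equation}\label{eq:obs}
\underbrace{\begin{aligned}
\dot{\hat R}&=\hat R(\omega+\hat R\T\eta)^\times\\
\dot\eta&=0\\
\dot{\hat p}&=\eta^\times(\hat p-p_c)+\hat v\\
\dot{\hat v}&=\eta^\times\hat v+\hat g+\hat Ra\\
\dot{\hat g}&=\eta^\times\hat g
\end{aligned}}_{\text{between samples}}
\qquad\qquad
\underbrace{\begin{aligned}
\hat R^+&=\hat R\\
\eta^+&=k_R\sigma_R\\
\hat p^+&=\hat p+\hat RK_p\hat R\T y\\
\hat v^+&=\hat v+\hat RK_v\hat R\T y\\
\hat g^+&=\hat g+\hat RK_g\hat R\T y
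\end{aligned}}_{t=t_j}
\end{equation}
with $k_R>0$ and
\[
\sigma_R=\tfrac12\sum_ik_i(p_i-p_c)^\times(p_i-\hat p-\hat Ry_i),\qquad y=\sum_ik_i(p_i-\hat p-\hat Ry_i).
\]
In the \emph{unknown gravity} case we set $n=3$. In the \emph{known gravity} case the last row is deleted, $\hat g$ is replaced by $g$, and $n=2$. Let $K\in\mathbb R^{3n\times3}$ stack the gains $K_p,K_v$ and, if $n=3$, $K_g$. Let $A=S_n\otimes I_3$, where $S_n$ is the $n\times n$ upper shift matrix, and let $C=[I_3\ 0]\in\mathbb R^{3\times3n}$.

The \emph{fixed-gain} observers use $K_p=k_pI_3$, $K_v=k_vI_3$, $K_g=k_gI_3$ with positive scalars. For them we put
\[
\Psi(h)=e^{Ah}(I-KC).
\]
The \emph{variable-gain} observers use $K=PC\T(CPC\T+Q_t)^{-1}$, where
\begin{equation}\label{eq:ric}
\dot P=A_tP+PA_t\T+V_t,\qquad P^+=(I-KC)P,\qquad A_t=A-I_n\otimes\omega^\times .
\end{equation}
Throughout, $P(0)$ is a given positive definite matrix, $V_t$ is piecewise continuous, and $\mu^{-1}I\le V_t,Q_t\le\mu I$ for a constant $\mu\ge1$.

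The errors are $\tilde R=R\hat R\T$, $\tilde p=p-p_c-\tilde R(\hat p-p_c)$, $\tilde v=v-\tilde R\hat v$ and $\tilde g=g-\tilde R\hat g$. Let $\x\in\mathbb R^{3n}$ stack $\tilde p,\tilde v$ and, if $n=3$, $\tilde g$. As shown in \cite{WT20a}, one has $\sigma_R=\psi(M\tilde R)$ and $y=\tilde R\T\tilde p$, and
\begin{equation}\label{eq:err}
\underbrace{\dot{\tilde R}=-\tilde R\eta^\times,\quad\dot\eta=0,\quad\dot\x=A\x+\delta}_{\text{between samples}}
\qquad
\underbrace{\tilde R^+=\tilde R,\quad\eta^+=k_R\psi(M\tilde R),\quad\x^+=(I-\bar KC)\x}_{t=t_j}.
\end{equation}
Here $\bar K=(I_n\otimes R)KR\T$, which equals $K$ for fixed gains. The input is $\delta=(0,(I_3-\tilde R)g)$ if $n=2$ and $\delta=0$ if $n=3$. In both cases $\|\delta\|\le2\|g\|\,|\tilde R|_I$.

The size of the error and the attitude error at the first sample are
\[
\mathcal E=\big(|\tilde R|_I^2+\|\eta\|^2+\|\x\|^2\big)^{1/2},\qquad
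\tilde R_1=\tilde R(t_1)=\tilde R(0)\exp(-t_1\eta(0)^\times).
\]
Initial values are taken before any jump, and bounds at $t_j$ apply on both sides of the jump. ``Almost every initial condition'' refers to Haar measure for $\tilde R(0)$ and Lebesgue measure for $(\eta(0),\x(0))$.

Under Assumption \ref{as:det}, an observer is \emph{locally exponentially stable} if there are $\kappa,\alpha,\epsilon>0$ such that $\mathcal E(t)\le\kappa e^{-\alpha t}\mathcal E(0)$ for all schedules whenever $\mathcal E(0)<\epsilon$. At most $1+t/T_m$ jumps occur by time $t$, so this agrees with the hybrid-time notion used in \cite{WT20a}.

\section{Hybrid Observers Analysis}\label{sec:main}

\subsection{Bounded Sampling Intervals}
For fixed gains, define the joint spectral radius
\[
J_K=\lim_{j\to\infty}\ \sup_{h_1,\dots,h_j\in[T_m,T_M]}\|\Psi(h_j)\cdots\Psi(h_1)\|^{1/j}.
\]

\begin{thm}\label{thm:det}
Let Assumptions \ref{as:land} and \ref{as:det} hold. For any of the four observers, consider the condition
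\begin{equation}\label{eq:conddet}
k_RT_M\lambda_3<2\qquad\text{and, for fixed gains,}\qquad J_K<1 .
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{eq:conddet} holds, there are $\kappa,\alpha>0$ such that, for every schedule and every initial condition with $|\tilde R_1|_I<1$,
\begin{equation}\label{eq:bound}
\mathcal E(t)\le\frac{\kappa\,e^{-\alpha t}}{\sqrt{1-|\tilde R_1|_I^2}}\;\mathcal E(0),\qquad t\ge0 .
\end{equation}
\item[(ii)] If $|\tilde R_1|_I=1$, then $|\tilde R(t)|_I=1$ for all $t\ge t_1$, for all gains and schedules.
\item[(iii)] If \eqref{eq:conddet} fails, the observer is not locally exponentially stable.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:det}.
\end{proof}

\begin{rem}
The theorems of \cite{WT20a} need $|\tilde R(0)|_I<\sqrt{\lambda_1/\lambda_3}$ and a small $\eta(0)$. For coplanar landmarks $\lambda_3=\lambda_1+\lambda_2$, so that ball contains no error of $90^\circ$ or more. Theorem \ref{thm:det} allows any $\eta(0)$, and with $\eta(0)=0$ it covers every error below $180^\circ$. It also removes the bound on $\omega$ assumed there for variable gains.
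\end{rem}

For fixed gains, \cite{WT20a} assumes that there is a symmetric $X>0$ with
\begin{equation}\label{eq:lmi}
\Psi(h)\T X\Psi(h)-X<0\qquad\text{for all }h\in[T_m,T_M].
\end{equation}
This implies $J_K<1$. With known gravity, no numerical test is needed.

\begin{prop}\label{prop:lmi}
Consider the fixed-gain observer with known gravity, and put $S=4-2k_p$.
\begin{itemize}
\item[(a)] Inequality \eqref{eq:lmi} is feasible if and only if $k_vT_M<S$ and
\begin{equation}\label{eq:closed}
\sqrt{k_vT_M(S-k_vT_m)}-\sqrt{k_vT_m(S-k_vT_M)}<2k_p .
\end{equation}
\item[(b)] If $k_p\ge1$, then $J_K<1$ if and only if $k_vT_M<S$.
\item[(c)] If $k_p=\frac12$ and $k_vT_M<1$, then $J_K<1$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{app:gains}.
\end{proof}

\begin{rem}
Taking $k_p=\frac12$, $k_vT_m=0.1$ and $k_vT_M=0.9$ in (a) and (c) shows that \eqref{eq:lmi} is not necessary for stability. Part (a) is an explicit criterion of circle type; see \cite{SMOC04} for the general theory. Proposition 2 in the arXiv version of \cite{WT21} states, in our notation, that $k_p<1$ and $k_vT_M<1-\sqrt{1-k_p}$ suffice for \eqref{eq:lmi}. That statement needs a restriction on $T_m$: the values $k_p=0.1$, $k_vT_m=0.005$, $k_vT_M=0.05$ satisfy it and violate \eqref{eq:closed}.
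\end{rem}

\subsection{Random Sampling Intervals}
Under Assumption \ref{as:rand}, define
\[
\Lambda(c)=\E\log|1-ch_1|\in[-\infty,\infty),\qquad c^*=\inf\{c>0:\Lambda(c)\ge0\}.
\]
The linearized attitude error obeys $r_{j+1}=(I_3-k_Rh_j\bar M)r_j$, and its Lyapunov exponents are the numbers $\Lambda(k_R\lambda_i)$. By the next lemma, one of them first becomes nonnegative when $k_R\lambda_3$ reaches $c^*$.

\begin{lem}\label{lem:cstar}
Under Assumption \ref{as:rand}, $0<c^*<\infty$ and $\Lambda(c^*)\ge0$. Moreover, $\Lambda(c)\ge0$ for all $c\ge c^*$ in each of these cases:
\begin{itemize}
\item[(a)] $\log h_1$ has a log-concave density;
\item[(b)] $h_1\ge\bar h/2$ almost surely.
\end{itemize}
\end{lem}
\begin{proof}
See Appendix \ref{app:cstar}.
\end{proof}

For fixed gains, let $\chi_K=\inf_{j\ge1}j^{-1}\E\log\|\Psi(h_j)\cdots\Psi(h_1)\|$. The positive part of $\log\|\Psi(h_1)\|$ is integrable, so the theorem of \cite{FK60} gives
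\begin{equation}\label{eq:FK}
j^{-1}\log\|\Psi(h_j)\cdots\Psi(h_1)\|\to\chi_K\qquad\text{almost surely}.
\end{equation}

\begin{thm}\label{thm:rand}
Let Assumptions \ref{as:land} and \ref{as:rand} hold, and consider any of the four observers.
\begin{itemize}
\item[(i)] Suppose that $k_R\lambda_3<c^*$ or, more generally, that
\begin{equation}\label{eq:condrand}
\Lambda\big(k_R(\lambda_l-\lambda_i)\big)<0\qquad\text{for all }i,l\in\{0,1,2,3\}\text{ with }\lambda_i<\lambda_l .
\end{equation}
For fixed gains, suppose also that $\chi_K<0$. Then, for almost every initial condition, with probability one $\mathcal E$ decays exponentially and
\begin{equation}\label{eq:rate}
\lim_{j\to\infty}\frac{\log|\tilde R(t_j)|_I}{t_j}=\frac1{\bar h}\max_{1\le i\le3}\Lambda(k_R\lambda_i).
\end{equation}
\item[(ii)] If, in addition to the hypotheses of (i), the law of $h_1$ has no atoms, then $\mathcal E$ decays exponentially with probability one for every initial condition with $|\tilde R_1|_I<1$, and for no other.
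\item[(iii)] Suppose that $\Lambda(k_R\lambda_i)\ge0$ for some $i\in\{1,2,3\}$, as happens when $k_R\lambda_3=c^*$, or that the gains are fixed and $\chi_K\ge0$. Then, for almost every initial condition, the probability that $\mathcal E$ decays exponentially is zero.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:rand}.
\end{proof}

Lemma \ref{lem:cstar} and Theorem \ref{thm:rand} together give a complete answer for two classes of laws.

\begin{cor}\label{cor:iff}
Let Assumptions \ref{as:land} and \ref{as:rand} hold, with a law as in Lemma \ref{lem:cstar}(a) or (b). Then $\mathcal E$ decays exponentially with probability one, for almost every initial condition, if and only if $k_R\lambda_3<c^*$ and, for fixed gains, $\chi_K<0$.
\end{cor}

\begin{rem}
Case (a) includes the exponential, gamma, Weibull, lognormal and uniform laws, and the Pareto laws with finite mean. Case (b) includes a periodic camera whose frames are lost independently with probability at most $\frac12$.
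\end{rem}

The condition $\chi_K<0$ has a simple sufficient test.

\begin{prop}\label{prop:ms}
Consider the fixed-gain observer with known gravity under Assumption \ref{as:rand}, with $\Var h_1<\infty$. Then $\chi_K<0$ if $k_p<2$ and
\begin{equation}\label{eq:ms}
k_v\big(k_p\bar h^2+(2-k_p)\Var h_1\big)<2k_p(2-k_p)\bar h .
\end{equation}
\end{prop}
\begin{proof}
See Appendix \ref{app:gains}.
\end{proof}

\section{Examples}\label{sec:examples}
The following values are obtained from the formulas above, without simulation.

\emph{Bounded intervals.} The proof in \cite{WT20a} requires in particular $k_RT_M\lambda_3<T_me^{-T_M}$. For the values $T_m=0.04$ and $T_M=0.06$ used in its simulations, the right-hand side is below $0.038$. The exact limit $2$ is more than fifty times larger.

\emph{Poisson sampling.} For exponential intervals, integration by parts gives
\[
\Lambda(c)=-e^{-1/(c\bar h)}\operatorname{Ei}\big(1/(c\bar h)\big).
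\]
The exponential integral $\operatorname{Ei}$ has its only positive zero at $0.37250\ldots$, so the attitude condition in Corollary \ref{cor:iff} is
\[
k_R\lambda_3\bar h<2.6845\ldots
\]
The linearized attitude error is mean-square stable only for $k_R\lambda_3\bar h<1$, so Theorem \ref{thm:rand} goes well beyond the mean-square range. Condition \eqref{eq:ms} becomes $k_v\bar h<k_p(2-k_p)$.

\emph{Uniform intervals on $(0,T]$.} With $x=cT>1$, one has $\Lambda(c)=(1-1/x)\log(x-1)-1$. The attitude condition is $k_R\lambda_3T<4.591\ldots$ Near this limit, more than half of the intervals violate the deterministic bound $k_Rh_j\lambda_3<2$.

\section{Conclusion}
For bounded sampling intervals we have characterized the stabilizing gains and the domain of attraction of the observers of \cite{WT20a}. For i.i.d.\ intervals with finite mean, almost global convergence of the attitude persists until the linearization first loses almost sure stability. Some questions remain. For laws outside Corollary \ref{cor:iff}, gains above the limit may satisfy neither \eqref{eq:condrand} nor the hypothesis of Theorem \ref{thm:rand}(iii), and we do not decide those cases. We have no general closed form for $J_K$ or $\chi_K$. Sensor noise and dependent random intervals are not treated.

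\appendix

\section{Solving the Gain Inequalities}\label{app:gains}

With known gravity, $\Psi(h)$ is a $2\times2$ matrix tensored with $I_3$. It suffices to treat one spatial axis, since a solution of \eqref{eq:lmi} restricts to one axis and a solution for one axis can be tensored with $I_3$. In the coordinates $\xi=(\tilde v-k_v\tilde p,\tilde v)$, the map $\Psi(h)$ reads
\[
\xi'=(c\xi_1-b\xi_2,\ \xi_1),\qquad b=1-k_p,\qquad c=1+b-k_vh .
\]
Up to a positive factor, every positive definite quadratic form is $\mathcal V=\xi_1^2-2\gamma\xi_1\xi_2+m\xi_2^2$ with $\gamma^2<m$. It satisfies
\begin{equation}\label{eq:dV}
\mathcal V(\xi)-\mathcal V(\xi')=(1-m-c^2+2\gamma c)\xi_1^2-2\big((1+b)\gamma-bc\big)\xi_1\xi_2+(m-b^2)\xi_2^2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:lmi}]
The polynomial $z^2-cz+b$ has both roots in the open unit disc if and only if $|b|<1$ and $|c|<1+b$. This holds for all $h\in[T_m,T_M]$ exactly when $k_vT_M<S$. That inequality is therefore necessary for $J_K<1$ and for \eqref{eq:lmi}, and we assume it. Write $c=(1+b)\cos\vartheta(h)$ with $\vartheta(h)\in(0,\pi)$, so that $\sin^2(\vartheta(h)/2)=k_vh/S$.

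Put $\gamma=\sqrt m\cos\phi$ with $\phi\in(0,\pi)$, and $\nu=(m+b)/\sqrt m$. Note that $(1+b)^2-\nu^2=(m-b^2)(1-m)/m$. The determinant of the form \eqref{eq:dV}, divided by $m$, equals
\[
\big((1+b)^2-\nu^2\big)\sin^2\phi-(c-\nu\cos\phi)^2 .
\]
Hence \eqref{eq:dV} is positive definite if and only if $m>b^2$, $\nu=(1+b)\cos\alpha$ for some $\alpha\in(0,\pi)$, and
\[
\cos(\phi+\alpha)<\cos\vartheta(h)<\cos(\phi-\alpha).
\]
The last condition implies $|\vartheta(h)-\phi|<\alpha$, and is equivalent to it when $\phi\pm\alpha\in(0,\pi)$.

If $b>0$, then $\nu\ge2\sqrt b$, and $m\in[b,1)$ gives every $\nu\in[2\sqrt b,1+b)$. The available angles are then the $\alpha\in(0,\pi/2)$ with $\sin\alpha\le(1-b)/(1+b)$. If $b\le0$, then $m\in(|b|,1)$ gives every $\alpha\in(0,\pi/2)$.

Let $\alpha_0=(\vartheta(T_M)-\vartheta(T_m))/2<\pi/2$. Feasibility requires an available $\alpha>\alpha_0$. If one exists, take $\alpha$ slightly above $\alpha_0$ and let $\phi$ be the midpoint of $[\vartheta(T_m),\vartheta(T_M)]$ to obtain a solution. Thus \eqref{eq:lmi} is feasible if and only if
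\[
\sin\alpha_0<\frac{1-b}{1+b}=\frac{2k_p}{S},
\]
which is automatic for $b\le0$. The subtraction formula for the sine turns this into \eqref{eq:closed}. This proves (a) and (b).

For (c), use the coordinates $Y=2\xi_1-\xi_2$ and $Z=-\xi_2$. With $\tau=k_vh\in(0,1)$, the map becomes
\[
(Y,Z)\mapsto\big((1-\tau)Y+\tau Z,\ (Z-Y)/2\big).
\]
It does not increase $\max\{|Y|,|Z|\}$, and decreases it strictly unless $|Y|=|Z|$. If $|Y|=|Z|\ne0$, the two coordinates of the image have different moduli. Any two steps therefore decrease the norm of a nonzero vector. By compactness they do so by a uniform factor, so $J_K<1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ms}]
Let $\bar c=\E c$. We have $|b|<1$, and \eqref{eq:ms} says that
\[
\epsilon_0:=\frac{1-b}{1+b}\big((1+b)^2-\bar c^2\big)-\Var c>0 .
\]
In particular $|\bar c|<1+b$. Take $\gamma=b\bar c/(1+b)$ and $m=b^2+\epsilon_0/2>\gamma^2$. The expectation of \eqref{eq:dV} is then $\epsilon_0\|\xi\|^2/2$. Hence $\E\|\Psi(h_j)\cdots\Psi(h_1)\|^2$ decays exponentially, and Jensen's inequality gives $\chi_K<0$.
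\end{proof}

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

We first establish facts that hold for every schedule. They are used again in Appendix \ref{app:rand}.

\subsection*{The attitude error}
Lift $\tilde R$ to a continuous unit quaternion $q=(q^0,\qv)$, so that
\[
\tilde R=I_3+2q^0(\qv)^\times+2\big((\qv)^\times\big)^2,\qquad|\tilde R|_I=\|\qv\|.
\]
Put $q_j=q(t_j)$, $B=\operatorname{diag}(0,\bar M)$ and $L=\lambda_3$. For $q\in\mathbb S^3$, let $\rho=q\T Bq$ and $\sigma=\|(B-\rho I)q\|$, and define
\[
F_s(q)=\cos(s\sigma)\,q-s\sinc(s\sigma)\,(B-\rho I)q .
\]

\begin{lem}\label{lem:quat}
During the flow from $t_j$ to $t_{j+1}$, one has $q(t)=F_{k_R(t-t_j)}(q_j)$ and
\begin{equation}\label{eq:between}
\|\eta\|\le2k_RL\|\qv_j\|,\qquad|\tilde R(t)|_I\le(1+k_Rh_jL)\|\qv_j\| .
\end{equation}
\end{lem}
\begin{proof}
For $u\in\mathbb R^3$ one has $\psi(Mu^\times)=\bar Mu$ and $\psi(M(u^\times)^2)=\frac12u\times Mu=-u\times\bar Mu$. Hence $\psi(M\tilde R)=2(q^0\bar M\qv-\qv\times\bar M\qv)$. With $\odot$ the quaternion product,
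\[
\tfrac12\,q\odot\big(0,\psi(M\tilde R)\big)=(-\rho q^0,\ \bar M\qv-\rho\qv)=(B-\rho I)q .
\]
By \eqref{eq:err}, $\dot q=-\frac12q\odot(0,\eta)$ with $\eta$ constant. So $q$ follows a great circle with initial velocity $-k_R(B-\rho I)q_j$ and constant speed $\|\eta\|/2=k_R\sigma(q_j)$. This gives the formula for $q(t)$. The bounds follow from $\sigma(q)\le\|Bq\|\le L\|\qv\|$.
\end{proof}

Let $0=\beta_0<\dots<\beta_{i^*}=L$ be the distinct eigenvalues of $B$, let $\Delta$ be the smallest gap between them, and let $\Pi_l$ be the spectral projections. Note that $\Pi_0q=(q^0,0)$. We have
\begin{equation}\label{eq:mult}
\Pi_lF_s(q)=f_l\,\Pi_lq,\qquad f_l=\cos(s\sigma)+s\sinc(s\sigma)(\rho-\beta_l).
\end{equation}
When an index $i$ is fixed and $\Pi_iq\ne0$, we write
\[
z_l=\frac{\|\Pi_lq\|}{\|\Pi_iq\|},\qquad d=\sum_{l\ne i}z_l .
\]

\begin{lem}\label{lem:ratio}
Fix $i$, $s>0$ and $q\in\mathbb S^3$, and put $D_i=s\sigma\cot(s\sigma)+s(\rho-\beta_i)$.
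\begin{itemize}
\item[(a)] If $sL\le2$ and $\Pi_lq=0$ for all $l<i$, then $1\le D_i\le3$.
\item[(b)] If $\Pi_iq\ne0$ and $sLd\le\frac14$, then $|D_i-1|\le2sLd\le\frac12$.
\end{itemize}
In both cases $f_i>0$, and for every $l$
\begin{equation}\label{eq:ratio}
\frac{f_l}{f_i}=1-\frac{s(\beta_l-\beta_i)}{D_i}.
\end{equation}
\end{lem}
\begin{proof}
Put $\rho'=\rho-\beta_i$, so that $\sigma^2+\rho'^2=\|(B-\beta_iI)q\|^2$. We use $1-x^2/2\le x\cot x\le1$ for $x\in[0,1]$.

In case (a), $0\le\rho'\le L$ and $\|(B-\beta_iI)q\|^2\le L\rho'$. Thus $\sigma^2\le\rho'(L-\rho')\le L^2/4$ and $s\sigma\le1$. It follows that
\[
1\le1-\tfrac12s^2L\rho'+s\rho'\le D_i\le1+sL\le3 .
\]
In case (b), both $\sigma$ and $|\rho'|$ are at most $Ld$. Thus $s\sigma\le\frac14$ and $|D_i-1|\le sLd+\frac12(sLd)^2\le2sLd$.

In both cases $f_i=\sinc(s\sigma)D_i>0$, and \eqref{eq:ratio} follows from \eqref{eq:mult}.
\end{proof}

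\subsection*{The translational error}
Let $\x_j$ be the value of $\x$ just before the jump at $t_j$. For fixed gains,
\begin{equation}\label{eq:xrec}
\x_{j+1}=\Psi(h_j)\x_j+\int_{t_j}^{t_{j+1}}e^{A(t_{j+1}-t)}\delta(t)\,dt .
\end{equation}
For variable gains, put $\mathcal T=I_n\otimes R$, $\bar P=\mathcal TP\mathcal T\T$, $\bar V=\mathcal TV_t\mathcal T\T$ and $\bar Q=RQ_tR\T$. Since $\mathcal TA=A\mathcal T$ and $C\mathcal T=RC$, equation \eqref{eq:ric} becomes
\[
\dot{\bar P}=A\bar P+\bar PA\T+\bar V,\qquad\bar P^+=(I-\bar KC)\bar P,\qquad\bar K=\bar PC\T(C\bar PC\T+\bar Q)^{-1}.
\]
Here $(\bar P^+)^{-1}=\bar P^{-1}+C\T\bar Q^{-1}C$, so $\bar P$ stays positive definite and $\bar P^+\le\bar P$. Let $U=\x\T\bar P^{-1}\x$, and let $U_j$ be its value just before the jump at $t_j$.

\begin{lem}\label{lem:ric}
The following hold with constants independent of the schedule.
\begin{itemize}
\item[(a)] $\|\bar P(t)\|\le c_0(1+t)^5$, and $U(t)\le U(t')+2\mu\int_{t'}^t\|\delta\|^2$ for $t'\le t$.
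\item[(b)] Given $0<h_-\le h_+<\infty$, there are $\bar p>0$ and $\theta_0\in(0,1)$ with this property. If $j\ge3$ and $h_{j-2},h_{j-1},h_j\in[h_-,h_+]$, then $\bar P\le\bar pI$ on $(t_j,t_{j+1})$ and
\[
U_{j+1}\le\theta_0U_j+2\mu\int_{t_j}^{t_{j+1}}\|\delta\|^2 .
\]
\end{itemize}
\end{lem}
\begin{proof}
The matrix $\bar P$ is bounded above by the solution of its flow equation without jumps. Since $\|e^{At}\|=O((1+t)^2)$, this gives the first bound. With $\zeta=\bar P^{-1}\x$, during flows
\begin{equation}\label{eq:Udot}
\dot U=-\zeta\T\bar V\zeta+2\zeta\T\delta\le-\frac{\|\zeta\|^2}{2\mu}+2\mu\|\delta\|^2\le-\frac{U}{2\mu\|\bar P\|}+2\mu\|\delta\|^2 .
\end{equation}
At jumps $\x^+=\bar P^+\zeta$, so $U^+=\zeta\T\bar P^+\zeta\le U$. This proves (a).

For (b), regard the schedule, $\bar V$ and $\bar Q$ as fixed. Consider the auxiliary Gaussian model $d\xi=A\xi\,dt+\bar V^{1/2}dW$, with initial covariance $\bar P(0)$ and observations $Y_l=C\xi(t_l)+n_l$. The noises $n_l$ are independent with covariances $\bar Q(t_l)$. By optimality of the Kalman filter \cite[Chapter 7]{Jaz70}, $\bar P(t_j^+)$ is at most the error covariance of any linear estimate of $\xi(t_j)$ from $Y_1,\dots,Y_j$.

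For $l=j-n+1,\dots,j$, we have $Y_l=Ce^{A(t_l-t_j)}\xi(t_j)+n_l'$, where the covariance of $n_l'$ is bounded in terms of $h_+$ and $\mu$. These $n$ equations form a block Vandermonde system, whose inverse is bounded in terms of $h_-$ and $h_+$. Solving it gives a linear estimate with bounded error covariance. Hence $\bar P(t_j^+)$ is bounded, and so is $\bar P$ on the following interval. Integrating \eqref{eq:Udot} gives (b) with $\theta_0=\exp(-h_-/(2\mu\bar p))$.
\end{proof}

\subsection*{Completion of the proof}
Part (ii) follows from \eqref{eq:mult}, since $q^0_1=0$ implies $q^0(t)=0$ for all $t\ge t_1$.

For (i), let $q_1^0\neq0$ and put $r=\qv/q^0$. Apply Lemma \ref{lem:ratio}(a) with $i=0$ and $s=k_R(t-t_j)$. It shows that $q^0$ does not vanish after $t_1$ and that
\begin{equation}\label{eq:rod}
r(t)=\Big(I_3-\frac{s}{D_0}\bar M\Big)r(t_j),\qquad t\in[t_j,t_{j+1}],
\end{equation}
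with $1\le D_0\le3$. Therefore
\[
\|r(t_{j+1})\|\le\max\big\{1-\tfrac13k_RT_m\lambda_1,\ k_RT_M\lambda_3-1\big\}\,\|r(t_j)\|,
\]
and the factor is less than one. Moreover, $\|r(t_1)\|=|\tilde R_1|_I(1-|\tilde R_1|_I^2)^{-1/2}$, and on $[0,t_1]$ one has $|\tilde R|_I\le|\tilde R(0)|_I+T_M\|\eta(0)\|/2$. Put $\mathcal E_0=\mathcal E(0)(1-|\tilde R_1|_I^2)^{-1/2}$. Using $\|\qv\|\le\|r\|$, \eqref{eq:between} and $t_j\le jT_M$, we obtain
\[
|\tilde R(t)|_I+\|\eta(t)\|+\|\delta(t)\|\le\kappa_1e^{-\alpha_1t}\mathcal E_0,
\]
with $\kappa_1,\alpha_1>0$ independent of the schedule and the initial condition.

For fixed gains, choose $\theta\in(J_K,1)$. Every product of $j$ matrices $\Psi(h)$ has norm at most a constant times $\theta^j$. Summing \eqref{eq:xrec}, and using $T_m\le h_j\le T_M$, gives $\|\x(t)\|\le\kappa_2e^{-\alpha_2t}\mathcal E_0$ with uniform $\kappa_2,\alpha_2>0$. For variable gains, Lemma \ref{lem:ric}(a) covers $[0,t_3]\subset[0,3T_M]$, and Lemma \ref{lem:ric}(b) applies to every $j\ge3$. So $\bar P$ is uniformly bounded, and summing the recursion for $U_j$ gives the same bound on $\x$. This proves \eqref{eq:bound}.

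For (iii), suppose that the observer is locally exponentially stable. Take $t_1=0$, $h_j=T_M$, $\eta(0)=0$ and $\x(0)=0$. By Lemma \ref{lem:ratio}(b), formula \eqref{eq:rod} holds near $r=0$ with $D_0\to1$ as $r\to0$. The sampled map thus has derivative $I_3-k_RT_M\bar M$ at $0$. Dividing the stability estimate by $\mathcal E(0)$ and letting $r(0)\to0$ shows that the powers of this matrix tend to zero. Hence $k_RT_M\lambda_3<2$.

For fixed gains, take $t_1=0$, $\tilde R(0)=I_3$ and $\eta(0)=0$. Then $\delta=0$, and by linearity $\|\Psi(h_j)\cdots\Psi(h_1)\|\le\kappa e^{-\alpha jT_m}$ for every schedule. Hence $J_K<1$. \qed

\section{Proof of Theorem \ref{thm:rand}}\label{app:rand}

Put $s_j=k_Rh_j$. By Lemma \ref{lem:quat}, $q_{j+1}=F_{s_j}(q_j)$ defines a Markov chain on $\mathbb S^3$. Let $\mathcal C$ be the event that $\qv_j$ decays exponentially, and let $G(q)=\Prob(\mathcal C\mid q_1=q)$.

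The main task is to bound $G$ from below uniformly on the non-compact set $\{q^0\ne0\}$. We do so by showing that the chain moves from a neighborhood of each eigenspace of $B$ toward the lower ones. Repulsion from invariant faces is a familiar theme in stochastic persistence \cite{Ben18}, and the small fractional moment below is a standard device \cite{Kha12}. We argue directly, because $\log|f_0|$ need not be integrable here.

Steps 1 and 2 assume \eqref{eq:condrand}. For $X\ge0$, the quantity $(X^\nu-1)/\nu$ decreases to $\log X$ as $\nu\downarrow0$. By monotone convergence, there are $\nu\in(0,1]$ and $\theta\in(0,1)$ such that
\begin{equation}\label{eq:frac}
\E|1-s_1(\beta_l-\beta_i)|^\nu<\theta\qquad\text{for all }i<l .
\end{equation}
Also, $\E\log|1-s_1L|<0$ forces $\Prob(s_1L<2)>0$. We can therefore fix $0<s_-\le s_+<2/L$ with $\pi_0=\Prob(s_-\le s_1\le s_+)>0$. Call step $j$ \emph{short} if $s_j\in[s_-,s_+]$. Finally, put $W_i(q)=\sum_{l\le i}\|\Pi_lq\|$, with $W_{-1}=0$.

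\subsection*{Step 1: Behavior near an eigenspace}
Fix $i$. On $\{\Pi_iq\ne0\}$ define
\[
u=\sum_{l<i}z_l,\qquad w=\sum_{l>i}z_l^\nu .
\]

\begin{lem}\label{lem:local}
There are $\epsilon_i,\epsilon_i'\in(0,1)$ with the following property. Let $q_1^0\ne0$, and let $q_1$ lie in the open set $\mathcal O_i=\{\Pi_iq\ne0,\ w<\epsilon_i'\}$. If $i=0$, then $G(q_1)\ge\frac12$. If $i\ge1$, the chain visits $\{q^0\ne0,\ W_{i-1}\ge\epsilon_i\}$ with probability at least $\frac12$.
\end{lem}
\begin{proof}
For $\epsilon\in(0,1)$, let $\mathcal N=\{\Pi_iq\ne0,\ u<\epsilon,\ w<\epsilon\}$. On this set $d\le u+w<2\epsilon$. Call a step of length $s$ from $q\in\mathcal N$ \emph{regular} if $sLd\le\frac14$. By Lemma \ref{lem:ratio}(b), a regular step keeps $\Pi_iq\ne0$ and satisfies $|1/D_i-1|\le\min\{1,8sL\epsilon\}$. The new ratios $z_l'$ therefore obey
\begin{align}
z_l'&\ge\big(1+\tfrac23s\Delta\big)z_l,&&l<i,\label{eq:grow}\\
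z_l'&\le\big(|1-s(\beta_l-\beta_i)|+sL\min\{1,8sL\epsilon\}\big)z_l,&&l>i.\label{eq:shrink}
\end{align}
By \eqref{eq:frac}, \eqref{eq:shrink} and dominated convergence, for all small $\epsilon$,
\begin{equation}\label{eq:wcontr}
\E\big[w(F_{s_1}(q))\,\mathbf 1_{\{\text{regular}\}}\big]\le\theta\,w(q),\qquad q\in\mathcal N .
\end{equation}

Assume first that $q_1\in\mathcal N$, and write $u_j,w_j$ for the values at $q_j$. Let $\mathcal I_j$ be the event that $q_1,\dots,q_j\in\mathcal N$ and that steps $1,\dots,j-1$ are regular. It is determined by $s_1,\dots,s_{j-1}$. Let $\mathcal R_j\subset\mathcal I_j$ be the event that step $j$ is regular too. Since $\mathcal I_{j+1}\subset\mathcal R_j$, inequality \eqref{eq:wcontr} gives
\begin{equation}\label{eq:wsum}
\E[w_j;\mathcal I_j]\le\theta^{j-1}w_1,\qquad\E[w_{j+1};\mathcal R_j]\le\theta^jw_1 .
\end{equation}

Consider the indices $j$ for which $\mathcal I_j$ occurs and step $j$ is short. By \eqref{eq:grow}, $u_j$ grows by a factor of at least $1+\frac23s_-\Delta$ from each such index to the next. It also stays below $\epsilon$. The sum of $u_j$ over these indices is thus at most $\epsilon(1+3/(2s_-\Delta))$. Since $s_j$ is independent of $u_j\mathbf 1_{\mathcal I_j}$, taking expectations gives
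\begin{equation}\label{eq:usum}
\sum_j\E[u_j;\mathcal I_j]\le c_1\epsilon,\qquad c_1=\frac1{\pi_0}\Big(1+\frac3{2s_-\Delta}\Big).
\end{equation}
This bound holds however small $u_1$ is.

Say that the chain \emph{fails} if, for some $j$, either $\mathcal I_j\setminus\mathcal R_j$ or $\mathcal R_j\cap\{w_{j+1}\ge\epsilon\}$ occurs. By Markov's inequality, a step from $q\in\mathcal N$ is irregular with probability at most $4L(u+w)\E s_1$. From \eqref{eq:wsum} and \eqref{eq:usum},
\[
\Prob(\text{failure})\le4L\,\E s_1\Big(c_1\epsilon+\frac{w_1}{1-\theta}\Big)+\frac{w_1}{(1-\theta)\epsilon}.
\]
Choose $\epsilon$ small, and then $\epsilon_i'\in(0,\epsilon)$, so that this is at most $\frac12$ whenever $w_1<\epsilon_i'$. If the chain does not fail, then either all $\mathcal I_j$ occur, or it reaches by regular steps a point with $u\ge\epsilon$ and $w<\epsilon$.

If $i=0$, then $u\equiv0$ and only the first alternative is possible. By \eqref{eq:wsum}, the series $\sum_j\theta^{-j/2}w_j\mathbf 1_{\mathcal I_j}$ has finite mean, so it converges almost surely. Since $\|\qv\|\le w$ on $\mathcal N$, the event $\mathcal C$ holds almost surely on $\bigcap_j\mathcal I_j$.

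If $i\ge1$, then $u_1>0$. Short steps occur infinitely often, so by \eqref{eq:grow} the first alternative has probability zero. In the second, \eqref{eq:grow} shows that $q^0\ne0$ at the point reached. There $1\le\|\Pi_iq\|(1+d)\le\|\Pi_iq\|(2+u)$, and so
\[
W_{i-1}=u\|\Pi_iq\|\ge\frac u{2+u}\ge\frac\epsilon3=:\epsilon_i .
\]
Finally, if $q_1\in\mathcal O_i\setminus\mathcal N$, then $u_1\ge\epsilon$, and this last estimate applies to $q_1$ itself.
\end{proof}

\subsection*{Step 2: A uniform probability of convergence}
For $\epsilon\in(0,1]$, let
\[
\Gamma_i(\epsilon)=\inf\{G(q):q^0\ne0,\ W_i(q)\ge\epsilon\}.
\]
We show by induction on $i$ that $\Gamma_i(\epsilon)>0$ for every such $\epsilon$.

Consider the compact set $\mathcal K=\{W_{i-1}=0,\ W_i\ge\epsilon\}$, on which $z_l\le1/\epsilon$. By \eqref{eq:mult} and Lemma \ref{lem:ratio}(a), a short step from a point with $W_{i-1}=0$ and $\Pi_iq\ne0$ preserves both properties. It multiplies each $z_l$ with $l>i$ by at most $\max\{1-s_-\Delta/3,\ s_+L-1\}<1$. Hence there is $k$ such that any $k$ short steps map $\mathcal K$ into $\mathcal O_i$. For $i=0$, Lemma \ref{lem:local} now gives $\Gamma_0(\epsilon)\ge\pi_0^k/2$.

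Let $i\ge1$. The map $(s,q)\mapsto F_s(q)$ is continuous, $[s_-,s_+]^k$ is compact and $\mathcal O_i$ is open. The points sent into $\mathcal O_i$ by every sequence of $k$ short steps therefore form an open set containing $\mathcal K$. By compactness, this set contains $\{W_{i-1}\le\epsilon'',\ W_i\ge\epsilon\}$ for some $\epsilon''\in(0,1]$. Short steps preserve $q^0\ne0$, by Lemma \ref{lem:ratio}(a) with index $0$. Treating separately the initial points with $W_{i-1}>\epsilon''$, and using Lemma \ref{lem:local} and the strong Markov property for the others, we get
\[
\Gamma_i(\epsilon)\ge\min\big\{\Gamma_{i-1}(\epsilon''),\ \tfrac12\pi_0^k\,\Gamma_{i-1}(\epsilon_i)\big\}>0 .
\]
This completes the induction. Since $W_{i^*}\ge1$ on $\mathbb S^3$, we have $G\ge\Gamma_{i^*}(1)>0$ on $\{q^0\ne0\}$.

The event $\mathcal C$ is unchanged by deleting finitely many terms of the chain, so $\Prob(\mathcal C\mid s_1,\dots,s_{j-1})=G(q_j)$. By L\'evy's zero--one law, this tends to $\mathbf 1_{\mathcal C}$ almost surely. Consequently,
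\begin{equation}\label{eq:dich}
\mathcal C\ \text{holds almost surely on the event }\{q_j^0\ne0\text{ for all }j\}.
\end{equation}

\subsection*{Step 3: Avoiding the half-turns}
For fixed $q$, the factor $f_0$ in \eqref{eq:mult} is analytic in $s$ and equals $1$ at $s=0$, so it has at most countably many zeros. If $h_1$ has no atoms and $q_1^0\ne0$, it follows that almost surely $q_j^0\ne0$ for all $j$.

For a general law, fix an orthonormal eigenbasis $e_0,\dots,e_3$ of $B$ with $Be_i=\lambda_ie_i$. Each $F_s$ is real analytic on $\mathbb S^3$, because $\cos(s\sigma)$ and $\sinc(s\sigma)$ are entire functions of $\sigma^2$. For fixed $s_1,\dots,s_{j-1}$, the analytic function $q_1\mapsto e_i\T q_j$ equals $1$ at the fixed point $q_1=e_i$. Since $\mathbb S^3$ is connected, its zero set has measure zero. By Fubini's theorem, for almost every $q_1$,
\begin{equation}\label{eq:generic}
e_i\T q_j\ne0\quad\text{for all }i\text{ and }j,\ \text{almost surely}.
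\end{equation}
For fixed $\eta(0)$, the map $\tilde R(0)\mapsto\tilde R_1$ preserves Haar measure. So \eqref{eq:generic} holds for almost every initial condition, whatever the gains.

Together with \eqref{eq:dich}, this proves $\Prob(\mathcal C)=1$ for the initial conditions in (i) and (ii). Initial conditions with $|\tilde R_1|_I=1$ never converge, by \eqref{eq:mult}.

\subsection*{Step 4: The remaining errors}
Almost surely $t_j/j\to\bar h$, and in particular $h_j=O(j)$. On $\mathcal C$, the bounds \eqref{eq:between} then show that $|\tilde R|_I$, $\eta$ and $\delta$ decay exponentially in $t$.

We use the following fact. Suppose that $0\le Z_{j+1}\le a_jZ_j+b_j$, that $b_j$ decays exponentially, and that $a_j>0$ with $j^{-1}\sum_{l\le j}\log a_l\to-c$ for some $c\in(0,\infty)$. Then $Z_j$ decays exponentially. Indeed, for each $\epsilon>0$ there is $C_\epsilon$ such that
\[
\prod_{l=k+1}^ja_l\le C_\epsilon e^{-c(j-k)+2\epsilon j},\qquad0\le k\le j,
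\]
and the claim follows by summing the recursion with $\epsilon$ small.

For variable gains, choose an interval $[h_-,h_+]\subset(0,\infty)$ of positive probability. By Lemma \ref{lem:ric}, $Z_j=U_j$ satisfies such a recursion, with $a_j=\theta_0$ if $j\ge3$ and $h_{j-2},h_{j-1},h_j\in[h_-,h_+]$, and $a_j=1$ otherwise. The strong law, applied to each residue class of $j$ modulo $3$, gives the required limit. So $U_j$ decays exponentially. By Lemma \ref{lem:ric}(a), so do $U(t)$ and $\|\x\|^2\le\|\bar P\|U$.

For fixed gains, $\chi_K<0$ and monotone convergence give $\ell\ge1$ and $\epsilon>0$ with
\[
\E\log\big(\epsilon+\|\Psi(h_\ell)\cdots\Psi(h_1)\|\big)<0 .
\]
Iterate \eqref{eq:xrec} over consecutive blocks of $\ell$ steps. Apply the fact above with $Z_j=\|\x_{1+(j-1)\ell}\|$, and with $a_j$ equal to $\epsilon$ plus the norm of the product over the $j$-th block. The $a_j$ are i.i.d., so the strong law applies. All transition matrices inside the $j$-th block are bounded by a polynomial in $j$. Thus the forcing terms decay exponentially, and the decay of $Z_j$ extends to $\x(t)$.

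This proves the exponential decay of $\mathcal E$ in (i) and (ii).

\subsection*{Step 5: The rate and the converse}
Now let the gains be arbitrary, take an initial condition satisfying \eqref{eq:generic}, and work on $\mathcal C$. With reference index $0$, the sequence $d(q_j)$ decays exponentially while $s_j=O(j)$. So Lemma \ref{lem:ratio}(b) applies for all large $j$. For $i=1,2,3$, the nonzero numbers $r_j^i=e_i\T q_j/q_j^0$ then satisfy
\[
r^i_{j+1}=(1-s_j\lambda_i+\varepsilon_j^i)\,r_j^i,\qquad|\varepsilon^i_j|\le4s_j^2L^2d(q_j),
\]
and $\varepsilon_j^i$ decays exponentially.

If $\Lambda(k_R\lambda_i)$ is finite, then $\log|1-s_1\lambda_i|$ is integrable, so $j^{-1}\log|1-s_j\lambda_i|\to0$ almost surely. Hence $\varepsilon_j^i/(1-s_j\lambda_i)\to0$, and the strong law gives
\begin{equation}\label{eq:comp}
j^{-1}\log|r_j^i|\to\Lambda(k_R\lambda_i).
\end{equation}
If $\Lambda(k_R\lambda_i)=-\infty$, the upper limit in \eqref{eq:comp} is at most $\E\log(|1-s_1\lambda_i|+\epsilon)$ for every $\epsilon>0$, so \eqref{eq:comp} still holds. Since $|q_j^0|\to1$ and $t_j/j\to\bar h$, formula \eqref{eq:rate} holds almost surely on $\mathcal C$. This completes (i).

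If some $\Lambda(k_R\lambda_i)\ge0$, then \eqref{eq:comp} is incompatible with $\mathcal C$. Hence $\Prob(\mathcal C)=0$, which proves (iii) in this case.

Finally, let the gains be fixed with $\chi_K\ge0$. Fix $\tilde R(0)$, $\eta(0)$ and a schedule satisfying \eqref{eq:FK} and $t_j/j\to\bar h$. The vectors $\xi$ for which $\Psi(h_j)\cdots\Psi(h_1)e^{At_1}\xi$ decays exponentially form a subspace, and \eqref{eq:FK} shows that it is proper. By \eqref{eq:xrec}, the set of $\x(0)$ for which $\x_j$ decays exponentially is empty or a translate of this subspace. It has measure zero, and Fubini's theorem completes (iii). \qed

\section{Proof of Lemma \ref{lem:cstar}}\label{app:cstar}

The function $H(c)=\E|1-ch_1|$ is convex with $H(0)=1$. By dominated convergence, its right derivative at $0$ is $-\bar h$. Since $\Lambda\le\log H$, we get $c^*>0$.

The function $u^{-2}\log|1-u^2|$ is absolutely integrable on $(0,\infty)$. It has the continuous primitive $\log\frac{|1-u|}{1+u}-u^{-1}\log|1-u^2|$, which vanishes at $0$ and at $\infty$. Substituting $u=\sqrt{ch_1}$ and using Fubini's theorem,
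\[
\int_0^\infty c^{-3/2}\Lambda(c)\,dc=2\,\E\sqrt{h_1}\int_0^\infty\frac{\log|1-u^2|}{u^2}\,du=0 .
\]
So $\Lambda$ is not everywhere negative, and $c^*<\infty$. By Fatou's lemma $\Lambda$ is upper semicontinuous, which gives $\Lambda(c^*)\ge0$.

For (a) we use the classical variation diminishing argument \cite{Kar68}. Let $f$ be the log-concave density of $\log(c^*h_1)$, let $c=c^*e^\tau$ with $\tau>0$, and put $x_0=\log2$. The function $\log|1-e^x|$ has the sign of $x-x_0$. By log-concavity,
\[
f(x-\tau)f(x_0)-f(x)f(x_0-\tau)
\]
is nonnegative for $x>x_0$ and nonpositive for $x<x_0$. Integrating the product of the two functions gives $f(x_0)\Lambda(c)\ge f(x_0-\tau)\Lambda(c^*)\ge0$. This settles the case $f(x_0)>0$. If $f(x_0)=0$, the interval $\{f>0\}$ lies on one side of $x_0$, and $\Lambda(c^*)\ge0$ forces it to lie on the right. Then $ch_1>2$ almost surely, so $\Lambda(c)>0$.

In case (b), $H(2/\bar h)=\E(2h_1/\bar h-1)=1$. By convexity $H<1$ on $(0,2/\bar h)$, so $c^*\ge2/\bar h$. For $c\ge2/\bar h$, the function $\Lambda(c)=\E\log(ch_1-1)$ is nondecreasing. Hence $\Lambda(c)\ge\Lambda(c^*)\ge0$ for all $c\ge c^*$. \qed

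\end{document}
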